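# Robust Semidefinite Programming with Function Derivatives: The Sharp Rate for Lipschitz Solutions and a Limit of Adaptive Division

Claude

*Autonomous unpublished manuscript*

A robust semidefinite programming problem with an unknown function and its derivatives arises when a Lyapunov function depends on a time-varying parameter. This paper studies its approximation by continuous piecewise polynomials of degree $k$ in each of $p$ parameters. Oishi proved a linear error bound in the radius $h$ of a Cartesian division, for $k=3$ and sufficiently smooth solutions. We assume only strict feasibility and a minimizing sequence bounded in the Lipschitz norm, and show that the worst-case error then has the exact order $h^{k/(k+1)}$. The upper bound is achieved by a matrix-dilation scheme. The lower bound is attained, for all $k$, by the $L^2$-gain analysis of one third-order system whose parameter rates range over a symmetric polytope. We also show that, for $p\ge2$ and $k\le p$, adaptive division into boxes cannot improve the worst-case exponent $p+p/k$ in the number of subregions.

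Keywords: parameter-dependent Lyapunov functions, robust semidefinite programming, lower bounds, adaptive division, matrix dilation.

## 1. Introduction

When the parameter of a linear system varies at a bounded rate, the Lyapunov inequality contains both an unknown matrix function and its derivatives. A common way to solve this linear matrix inequality (LMI) is to divide the parameter set and search for a continuous piecewise polynomial. The method goes back to Masubuchi–Kume–Shimemura [5] and Scherer [9]. A recent implementation is due to Xu–Jabbari [10], who study the effects of the grid and the degree numerically. The convergence results in [5, 9], like that of Bliman [4] for polynomial solutions, are qualitative.

The closest work is Oishi [7, Section 7], which contains the only a priori error bound known to us for such divisions in the presence of derivatives. The bound is linear in the maximum radius $h$ of the division. It requires a Cartesian division, cubic polynomials, and nearly optimal solutions with bounded derivatives up to third order in each parameter. Two questions are left open there: what holds for polynomials of lower degree, and whether the division can be made adaptive.

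A rate-bounded Lyapunov inequality gives direct control of first derivatives only. We therefore assume strict feasibility and a Lipschitz bound, and determine how much of the theory survives. Let $k$ be the degree in each parameter and $p$ the number of parameters.

* On a Cartesian division, matrix dilation with a lexicographic arborescence has error $O(h^{k/(k+1)})$ for every $k\ge1$ (Theorem 3).
* This exponent is sharp, even for $L^2$-gain analysis and even if positivity on each subregion is tested exactly (Theorem 6). In particular, the linear bound of [7] fails for every degree once its smoothness assumption is removed. For cubics the correct exponent is $3/4$.
* A uniform division reaches accuracy $\varepsilon$ with $O(\varepsilon^{-(p+p/k)})$ subregions. For $p\ge2$ and $k\le p$, no division into boxes has a better worst-case exponent. Weaker bounds hold for $k>p$ and for arbitrary convex subregions (Theorem 9).

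The dilation is that of [6, 7, 8]. Smoothing followed by interpolation is a familiar source of fractional rates for finite elements, notably in total-variation minimization [2], where local refinement can improve the rate [3]. Here we must also show that the dilation loses nothing further. For the lower bounds, the difficulty is that the data are polynomials, so the inequality itself has to force every nearly optimal solution to be singular. In Section 6 the forced solution is a classical Takagi–Landsberg function; see [1].

Sections 2 and 3 describe the problem and its approximations. Section 4 proves the upper bound and Section 5 its sharpness. Section 6 treats adaptive division, and Section 7 concludes.

We write $\operatorname{He}X=X+X^{\mathrm T}$. The unit vectors of $\mathbb R^p$ are $e_1,\dots,e_p$, the derivative along $v$ is $\partial_v$, and $\partial_i=\partial_{e_i}$. A *box* is a product of compact intervals of positive length. The constants implicit in $O(\cdot)$, $\lesssim$ and $\gtrsim$ may depend on the problem, on $k$, and on fixed auxiliary choices, but never on the division or the accuracy.

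## 2. Problem

Let $\Theta\subset\mathbb R^p$ be a box. We consider

$$
P_{\mathrm d}:\quad \text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad E(x)\succeq O,\quad \mathcal F(x,\phi(\theta),\nabla\phi(\theta);\theta)\succeq O\quad(\text{a.e. }\theta\in\Theta).
$$

The variables are a vector $x$ and a vector-valued Lipschitz function $\phi$. The symmetric matrix $E$ is affine in $x$. The symmetric matrix $\mathcal F$ is affine in $(x,\phi,\nabla\phi)$ and polynomial in $\theta$. We abbreviate it to $\mathcal F[x,\phi](\theta)$.

**Assumption 1.**

(a) Some feasible $(x^0,\phi^0)$ satisfies $\mathcal F[x^0,\phi^0]\succeq\mu I$ almost everywhere, with $\mu>0$.

(b) There is a minimizing sequence along which $\|x\|$, $\|\phi\|_\infty$ and $\|\nabla\phi\|_\infty$ are bounded.

In [7], $\phi$ is continuous and piecewise continuously differentiable. Under (a) this gives the same optimal value, because the construction of Section 4.2 applies to any fixed Lipschitz solution. Assumption 1 is thus a weakening of Assumption 13 of [7].

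**Example 2.** Consider $\dot\xi=A(\theta)\xi+B(\theta)u$, $y=C(\theta)\xi$, with polynomial coefficients and $A$ Hurwitz on $\Theta$. Let $\dot\theta$ range over a convex polytope $\dot\Theta\ni0$. The $L^2$-gain problem of [7, Section 7] minimizes $x$ subject to an LMI in $x$ and a symmetric matrix function $R$. Its Schur complement form, for $x>0$, is

$$
\partial_vR-AR-RA^{\mathrm T}-x^{-1}(RC^{\mathrm T}CR+BB^{\mathrm T})\succeq O\qquad(v\in\dot\Theta).\tag{1}
$$

Only the vertices of $\dot\Theta$ matter, so this is an instance of $P_{\mathrm d}$.

We call the system *regular* if Assumption 1(a) holds, $0$ is interior to $\dot\Theta$, and $(C,A)$ is observable throughout $\Theta$. A regular system satisfies Assumption 1(b) automatically. Indeed, take a minimizing sequence of strictly feasible points. Inequality (1) with $v=0$ gives $R\succ O$ and $A^{\mathrm T}R^{-1}+R^{-1}A+x^{-1}C^{\mathrm T}C\preceq O$. Hence $R\preceq xW_{\mathrm o}^{-1}$, where $W_{\mathrm o}(\theta)$ is the observability Gramian. Now $\partial_vR\succeq AR+RA^{\mathrm T}$ for all $v$ near $0$ bounds $\nabla R$. □

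## 3. Approximate problems

A *division* $\Delta$ is a finite family of $p$-dimensional convex polytopes with disjoint interiors and union $\Theta$. Its size is $|\Delta|$. It is a *box division* if all subregions are boxes, and *Cartesian* if it is a product of partitions of the coordinate intervals. For a box division, $\overline{\operatorname{rad}}\,\Delta$ is half the length of the longest edge.

Fix $k\ge1$. Let $P_{\mathrm d,0}(\Delta)$ be $P_{\mathrm d}$ with $\phi$ restricted to continuous functions that are, on each subregion, polynomials of degree at most $k$ in each $\theta_i$. On a subregion the constraint becomes

$$F(\theta)=\sum_{\alpha\in V}F_\alpha\theta^\alpha\succeq O,\qquad V=\{0,\dots,D\}^p,$$

with a fixed $D\ge1$.

We use the dilation of [7, 8] with the following *lexicographic arborescence*. For $\beta\in V\setminus\{0\}$, let $i(\beta)$ be the last index with $\beta_i\ne0$, and let $\beta^-=\beta-e_{i(\beta)}$ be the parent of $\beta$. Let $\mathbf u_\alpha$ be the unit vectors of $\mathbb R^V$. Let $\widetilde H(\theta)$ have the columns $\mathbf u_\beta-\theta_{i(\beta)}\mathbf u_{\beta^-}$, and let $\mathbf F$ be the block column of the $F_\alpha$. The dilated constraint asks for a constant matrix $W$ such that

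$$
\operatorname{He}\big(\mathbf F(\mathbf u_0\otimes I)^{\mathrm T}+(\widetilde H(\theta)\otimes I)W^{\mathrm T}\big)\succeq O\tag{2}
$$

at all vertices of the subregion. This implies $F\succeq O$ on the subregion [7, Proposition 2]. Imposing (2) on every subregion gives the finite semidefinite program $P_{\mathrm d}(\Delta)$.

Put

$$
\operatorname{err}_0(\Delta)=\inf P_{\mathrm d,0}(\Delta)-\inf P_{\mathrm d},\qquad
\operatorname{err}(\Delta)=\inf P_{\mathrm d}(\Delta)-\inf P_{\mathrm d}.
$$

Then $0\le\operatorname{err}_0\le\operatorname{err}$. We bound $\operatorname{err}$ from above and $\operatorname{err}_0$ from below. The lower bounds therefore apply to every arborescence, and equally to sum-of-squares, Bernstein and Pólya certificates.

## 4. An upper bound for Lipschitz solutions

### 4.1. Upper bound

**Theorem 3.** *Under Assumption 1, for each $k\ge1$ there are positive constants $K$ and $h_0$ such that*

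$$\operatorname{err}(\Delta)\le K(\overline{\operatorname{rad}}\,\Delta)^{k/(k+1)}$$

*for every Cartesian division with $\overline{\operatorname{rad}}\,\Delta\le h_0$.*

We will smooth a solution at the scale $\delta=h^{k/(k+1)}$. The constraint matrix may then vary by about $h/\delta$ within a subregion, which for $k>1$ is far more than the affordable margin $\delta$. The key observation is that this variation is small *relative to the matrix itself*, and that this suffices for (2).

### 4.2. Proof

**Lemma 4.** *There is $\kappa\in(0,1)$, depending only on $p$, $D$ and the matrix size, with the following property. Suppose that, on a box with center $\theta^{\mathrm c}$,*

$$F(\theta^{\mathrm c})\succ O,\qquad \pm\big(F(\theta)-F(\theta^{\mathrm c})\big)\preceq\kappa F(\theta^{\mathrm c}).$$

*Then (2) is feasible on this box.*

*Proof.* Identify $\mathbf u_\alpha$ with the monomial $\xi^\alpha$. Let $\Psi$ be the coordinatewise affine map of $[-1,1]^p$ onto the box, and let $T$ be the nonsingular map $q\mapsto q\circ\Psi$ on $\mathbb R^V$. It fixes $\mathbf u_0$ and turns the coefficients of $F$ into those of $F\circ\Psi$.

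The columns of $\widetilde H(\theta)$ with $i(\beta)=i$ are the polynomials $\xi^\alpha(\xi_i-\theta_i)$, where $\xi^\alpha$ runs through the monomials of $V$ in $\xi_1,\dots,\xi_i$ with $\alpha_i<D$. The span of these monomials is invariant under $T$. Hence $T\widetilde H(\Psi(\theta))=\widetilde H(\theta)U$ with a constant nonsingular $U$. Congruence by $T\otimes F(\theta^{\mathrm c})^{-1/2}$ now reduces the claim to the box $[-1,1]^p$ and a polynomial with $\|F-I\|\le\kappa$ there.

The coefficients of $F-I$ are then $O(\kappa)$. So it suffices to satisfy (2) strictly for $F\equiv I$. Take $W=\widetilde W\otimes I$, where $\widetilde W$ has the columns $w_\beta\mathbf u_\beta$ with $w_\beta=(2p)^{-(\beta_1+\dots+\beta_p)}$. The left side of (2) is the Kronecker product with $I$ of the matrix of the form

$$
2z_0^2+2\sum_{\beta\ne0}w_\beta z_\beta(z_\beta-\theta_{i(\beta)}z_{\beta^-})\ \ge\ 2z_0^2+\sum_{\beta\ne0}w_\beta(z_\beta^2-z_{\beta^-}^2)\ \ge\ \frac12\sum_{\beta\in V}w_\beta z_\beta^2 .
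$$

The last step uses that each vertex has at most $p$ children. □

Let $\mathcal I$ be tensor-product Lagrange interpolation on each subregion, with $k+1$ equally spaced nodes per direction, endpoints included.

**Lemma 5.** *For a Cartesian division of maximum radius $h$ and a smooth $f$, the function $\mathcal If$ is continuous and*

$$\|f-\mathcal If\|_\infty+\|\nabla(f-\mathcal If)\|_\infty\lesssim h^k\,\|\nabla^{k+1}f\|_\infty .$$

*Proof.* Neighboring boxes have the same nodes on their common face, which gives continuity. On one box, $\mathcal I=\mathcal I_1\cdots\mathcal I_p$ with commuting univariate operators. By scaling, in the supremum norm,

$$\|\mathcal I_ig\|\lesssim\|g\|,\qquad \|\partial_i\mathcal I_ig\|\lesssim\|\partial_ig\|,\qquad \|\partial_i(g-\mathcal I_ig)\|\lesssim h^k\|\partial_i^{k+1}g\|,$$

and $\|g-\mathcal I_ig\|\lesssim h^j\|\partial_i^jg\|$ for $j=k,k+1$. Telescoping gives the bound on $f-\mathcal If$. For the gradient, telescope the last factor in

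$$\partial_i(f-\mathcal If)=\partial_i(f-\mathcal I_if)+\partial_i\mathcal I_i\Big(f-\prod_{j\ne i}\mathcal I_jf\Big),$$

and use that $\partial_i$ commutes with $\mathcal I_j$ for $j\ne i$. □

*Proof of Theorem 3.* Put $h=\overline{\operatorname{rad}}\,\Delta$ and $\delta=h^{k/(k+1)}<1$, so that $(h/\delta)^k=\delta$. Let $(x,\phi)$ be a convex combination of a member of the minimizing sequence and $(x^0,\phi^0)$, with weight $\tau$ on the latter. Then $S=\mathcal F[x,\phi]\succeq\tau\mu I$. The quantities $x,\phi,\nabla\phi,S$ are bounded independently of $\tau$ and of the member.

Fix a smooth $\sigma\ge0$ supported in $\Theta$ with $\int\sigma^k=1$. For a function $f$ on $\Theta$, extended by zero, and $\theta\in\Theta$, put

$$
f_\delta(\theta)=\int f\big((1-\delta)\theta+\delta y\big)\sigma(y)^k\,dy=\int f(\delta y)\,\sigma\Big(y-\frac{1-\delta}{\delta}\theta\Big)^k dy .
$$

The first form gives $\nabla\phi_\delta=(1-\delta)(\nabla\phi)_\delta$, $S_\delta\succeq\tau\mu I$, and $\|\mathcal F[x,\phi_\delta]-S_\delta\|_\infty\lesssim\delta$. The second, applied to $\nabla\phi$, gives $\|\nabla^{k+1}\phi_\delta\|_\infty\lesssim\delta^{-k}$. By Lemma 5, the piecewise polynomial $F=\mathcal F[x,\mathcal I\phi_\delta]$ is within $O(\delta)$ of $S_\delta$.

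Since $\sigma$ is Lipschitz, the binomial formula and Young's inequality give

$$|\sigma(y+z)^k-\sigma(y)^k|\le\frac\kappa4\sigma(y)^k+O(\|z\|^k).$$

The left side vanishes outside a set of measure at most $2\operatorname{vol}\Theta$. We integrate over that set against the positive semidefinite $S$, using the second form of $S_\delta$ and $\|z\|\lesssim h/\delta$. On a subregion with center $\theta^{\mathrm c}$ this gives

$$\pm\big(S_\delta(\theta)-S_\delta(\theta^{\mathrm c})\big)\preceq\frac\kappa4S_\delta(\theta^{\mathrm c})+O(\delta)I.$$

Thus, with $K_1$ independent of $\tau$,

$$
\|F-S_\delta\|\le K_1\delta,\qquad \pm\big(F(\theta)-F(\theta^{\mathrm c})\big)\preceq\frac\kappa4S_\delta(\theta^{\mathrm c})+K_1\delta I.\tag{3}
$$

Choose $\tau=4K_1\delta/(\kappa\mu)$, which is at most $1$ for small $h$. Then $K_1\delta I\preceq\frac\kappa4S_\delta(\theta^{\mathrm c})$ and $F(\theta^{\mathrm c})\succeq\frac12S_\delta(\theta^{\mathrm c})$, so Lemma 4 applies on every subregion. Hence $x$ is feasible for $P_{\mathrm d}(\Delta)$. Its objective value differs by $O(\delta)$ from that of the chosen member of the minimizing sequence. □

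*Remark.* Suppose that second derivatives are also bounded along the minimizing sequence, as they are under the assumption of [7]. Smooth $\phi^0$ once, take $\delta=h$, and use multilinear interpolation. Then $\nabla^2\phi_\delta$ and $\nabla S_\delta$ are bounded, so (3) holds again. The linear bound of [7] is therefore valid for every $k\ge1$ with the present dilation.

## 5. Sharpness of the exponent

### 5.1. Lower bound

**Theorem 6.** *There are two instances of Example 2, both satisfying Assumption 1:*

(a) *a first-order system with $\Theta=[-1,1]^2$ and $\dot\Theta$ a symmetric segment;*

(b) *a regular third-order system with $\Theta=[-1,1]^4$ and $\dot\Theta$ a symmetric polytope,*

*for which the following holds. For each $k\ge1$, every Cartesian division with at most $N$ intervals on the $\theta_2$-axis satisfies*

$$\operatorname{err}_0(\Delta)\gtrsim N^{-k/(k+1)}.$$

By Theorem 3, both errors of these systems have the exact order $h^{k/(k+1)}$ on uniform divisions.

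In system (a), the parameter moves along diagonals of the square, and every nearly optimal $R$ must imitate a kink on the main diagonal. A piecewise polynomial pays for bending across the diagonal by varying along it, and the inequality limits that variation. System (b) transfers this effect to a rate set with nonempty interior.

### 5.2. Proof for the first-order system

Put $s=(\theta_1+\theta_2)/2$ and $t=(\theta_1-\theta_2)/2$, so that $\Theta=\{|s|+|t|\le1\}$. Let $\dot\Theta$ be the segment with endpoints $\pm(e_1+e_2)$. Then $\partial_v=\nu\partial_s$ with $|\nu|\le1$. Define

$$
\begin{gathered}
g(s)=\exp\big(s(s^2-1)(2s+1)\big),\qquad \lambda=-g'/g,\\
q(s)=\tfrac32s^2(1+s)^2(1-s),\qquad n(s)=\int_0^s(\tau-1)(2\tau+1)\,d\tau .
\end{gathered}
$$

The functions $\lambda,q,n$ are polynomials. We will use the following values.

| $s$ | $g$ | $\lambda$ | $n'$ | $q$ | $q'$ |
|---|---|---|---|---|---|
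| $-1$ | $1$ | $2$ | $2$ | $0$ | $0$ |
| $0$ | $1$ | $1$ | $-1$ | $0$ | $0$ |
| $1$ | $1$ | $-6$ | $0$ | $0$ | $-6$ |

The polynomial $\rho(s)=\rho_0-\int_0^sq$ has leading term $s^6/4$. Choose $\rho_0$ so that $\rho\ge2+|\lambda|+|q|+|n|$ on $\mathbb R$. Put $\bar R=\rho(s)+n(s)t$, which is at least $2+|\lambda|$ on $\Theta$, and expand

$$\bar R^2+\lambda\bar R+\partial_s\bar R=\beta_0(s)+\beta_1(s)t+n(s)^2t^2 .$$

Here $\beta_0=\rho^2+\lambda\rho-q\ge1$ on $\mathbb R$. Hence $\beta_0=1+b_1^2+b_2^2$ with real polynomials $b_1(s),b_2(s)$. The system is

$$
A=-a,\quad a=\bar R+\lambda/2+Kt^2>0,\qquad B=[\,b_1\ \ b_2\ \ 1+\beta_1t/2\,],\qquad C=1,
$$

with a large constant $K$. Since $B\not\equiv0$, every feasible $x$ is positive, and (1) reads

$$
\nu\,\partial_sR+Q\ge(x^{-1}-1)(R^2+BB^{\mathrm T})\qquad(|\nu|\le1),\tag{4}
$$

where $Q=2aR-R^2-BB^{\mathrm T}$. With $Z=R-\bar R$ and $\beta_2=\beta_1^2/4-n^2$, expansion gives

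$$
Q=q-n't+\lambda Z-Z^2+t^2(2KR-\beta_2),\qquad \partial_s\bar R=-q+n't.\tag{5}
$$

**Lemma 7.** *For large $K$, the function $R^*=\bar R+g(s)|t|$ is feasible with $x=1$.*

*Proof.* Let $Q^*$ be the corresponding $Q$. Since $\partial_sR^*=-q+n't-\lambda g|t|$, (5) gives

$$Q^*=-\partial_sR^*+t^2(2KR^*-\beta_2-g^2)\ge-\partial_sR^*+Kt^2$$

for large $K$. To obtain $Q^*\ge|\partial_sR^*|$, it is enough to show $\partial_sR^*\le K_0t^2$ with $K_0$ independent of $K$, and then take $K\ge2K_0$.

We have $\partial_sR^*\le-q+\psi|t|$, where $\psi=|n'|-\lambda g$ is Lipschitz, $\psi(-1)=\psi(0)=0$, and $\psi(1)=6$. For $s\le1/2$ this gives $\psi^2\lesssim s^2(1+s)^2\lesssim q$, and so $\psi|t|\le q+O(t^2)$.

For $s\ge1/2$, write $q=(1-s)q_1$. Then $q_1\ge1/2$ and $q_1(1)=6$, so $\psi\le q_1+K_1(1-s)$ for some $K_1>0$. Therefore

$$q-\psi|t|\ge(q_1-K_1|t|)(1-s-|t|)-K_1t^2 .$$

This proves the claim when $K_1|t|\le1/2$. For larger $|t|$ it follows from boundedness of $\partial_sR^*$. □

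We fix such a $K$.

**Lemma 8.** *Every feasible $(x,R)$ has $x\ge1$. If $x=1+\varepsilon\le2$, then on $\Theta\cap\{s\ge0\}$,*

$$\big|Z-g(s)|t|\big|\lesssim\varepsilon+t^2,\qquad \partial_sZ\ge-O(\varepsilon+|t|).$$

*Proof.* Let $x\le2$ and $\omega=\max\{x-1,0\}+t^2$. Inequality (4) with $\nu=0$ gives $R^2\le2axR$, so $R$ is uniformly bounded. Taking $\nu=1$ and $\nu=0$ in (4), and dropping $-Z^2$ from (5), we get

$$
\partial_s(Z/g)\ge-O(\omega),\qquad q-n't+\lambda Z\ge-O(\omega).\tag{6}
$$

By continuity, the second inequality holds everywhere, and the first holds in integrated form on every line $t=\text{const}$.

For small $|t|$, the second inequality and the table give

$$
\begin{aligned}
Z/g&\ge t-O(\omega)&&\text{at } s=-1+|t|,\\
Z/g&\ge-t-O(\omega)&&\text{at } s=0,\\
Z/g&\le|t|+O(\omega)&&\text{at } s=1-|t|.
\end{aligned}
$$

The first inequality in (6) carries the two lower bounds forward in $s$ and the upper bound backward. Hence $Z/g=|t|+O(\omega)$ for $0\le s\le1-|t|$. For $|t|$ bounded away from zero this is trivial. The bound on $\partial_sZ$ now follows from (6).

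Suppose $x<1$. On $t=0$ the right side of (4) is positive, because $BB^{\mathrm T}=\beta_0\ge1$ there. Taking $\nu=0$ gives $Z>0$ at $s=0$ and $Z<0$ at $s=1$. But $Z/g$ is nondecreasing on $t=0$ by (6), a contradiction. □

Thus $(1,R^*)$ is optimal and $(2,R^*)$ is strictly feasible, so Assumption 1 holds.

*Proof of Theorem 6(a).* It suffices to treat large $N$. Put

$$\ell=\frac1{4N},\qquad r=\frac{\ell}{2(k+1)},\qquad M=\lfloor\kappa_0N^{1/(k+1)}\rfloor,\qquad \delta=Mr,$$

where $\kappa_0>0$ will be chosen small. The constants below do not depend on $\kappa_0$. Let $(1+\varepsilon,R)$ be feasible for $P_{\mathrm d,0}(\Delta)$. We show $\varepsilon\gtrsim\delta$, and may assume $\varepsilon\le\delta$.

Use the coordinates $(t,y)$ with $y=\theta_2$, so that $\theta_1=y+2t$ and $s=y+t$. For $y\in[1/4,3/4]$ and $|t|\le(k+1)\delta$, Lemma 8 gives a constant $K_1\ge1$ such that

$$
\big|Z(t,y)-g(y)|t|\big|\le K_1(\varepsilon+\delta^2),\qquad Z(t,y)+K_1\delta y\ \text{ is nondecreasing in }y.\tag{7}
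$$

Cut $[1/4,3/4]$ into $2N$ intervals $I=[y-\ell,y]$, and put

$$m_I(t)=Z(t,y)-Z(t,y-\ell)+2K_1\delta\ell .$$

By monotonicity, $m_I(t)\ge K_1\delta\ell$ and $|Z(t,y)-Z(t,y')|\le m_I(t)$ for all $y'\in I$. By telescoping and (7), $\sum_Im_I(t)\lesssim\delta$. At least $N$ of the intervals contain no breakpoint of the $\theta_2$-axis in their interior. We fix one of them with

$$
\int_{|t|\le(k+1)\delta}m_I(t)\,dt\lesssim\delta^2/N.\tag{8}
$$

Let $y$ be its right endpoint, $w(t)=Z(t,y)$, and $\mathsf D_rw(t)=w(t+r)-w(t)$. The points $(t+jr,\,y-2jr)$, $0\le j\le k+1$, have the same $\theta_1$ and equally spaced $\theta_2\in I$. The $(k+1)$st difference of $R$ over these points vanishes, and that of $\bar R$ is $O(r^{k+1})$. Replacing $y-2jr$ by $y$, and using $r^{k+1}\le\delta\ell$, we obtain

$$|\mathsf D_r^{k+1}w(t)|\lesssim\sum_{j=0}^{k+1}m_I(t+jr),$$

provided all arguments lie in $[-(k+1)\delta,(k+1)\delta]$. Since $\mathsf D_\delta^{k+1}$ is a sum of $M^{k+1}$ translates of $\mathsf D_r^{k+1}$, (8) yields

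$$\int_{-\delta}^{-\delta/2}|\mathsf D_\delta^{k+1}w(t)|\,dt\lesssim M^{k+1}\delta^2/N .$$

On this interval, the $(k+1)$st difference of $|t|$ with step $\delta$ has modulus $2|t|\ge\delta$. Comparison with (7) gives

$$1\lesssim\frac\varepsilon\delta+\delta+\frac{M^{k+1}}N\le\frac\varepsilon\delta+\delta+\kappa_0^{k+1}.$$

For small fixed $\kappa_0$ and large $N$, this forces $\varepsilon\gtrsim\delta\gtrsim N^{-k/(k+1)}$. □

### 5.3. Proof for the regular system

We add two parameters whose worst-case motion is a circuit around the boundary of $[-1,1]^2$. When they rest, the inequality has slack, and this slack permits slow motion across the diagonal.

Let $f(\tau)=(3\tau-\tau^3)/2$, $f_i=f(\theta_i)$, $\Pi=(1-\theta_3^2)(1-\theta_4^2)$, and

$$
L=\begin{bmatrix}1&-2f_3&f_3\theta_4-f_4\theta_3-f_3f_4\\0&1&f_4\\0&0&1\end{bmatrix},\qquad \Omega_v=L^{-1}\partial_vL,\qquad \zeta=\frac1{\sqrt2}\begin{bmatrix}1\\0\\-1\end{bmatrix}.
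$$

Describe a strictly upper triangular matrix by its $(1,2)$, $(2,3)$ and $(1,3)$ entries. Direct calculation gives

$$
\Omega_{e_3}=\big(-2f_3',\ 0,\ -f_4-\tfrac34\theta_4\Pi\big),\qquad \Omega_{e_4}=\big(0,\ f_4',\ f_3+\tfrac34\theta_3\Pi\big).
$$

Define $\bar\Omega=(2\theta_4f_3',\ \theta_3f_4',\ 1+\Pi)$. The counterclockwise circuit has velocity $v=\pm e_4$ on the edge $\theta_3=\pm1$, and $v=\mp e_3$ on the edge $\theta_4=\pm1$. On each edge, $\Omega_v=\bar\Omega$.

Fix one of these four velocities, and let $d$ be the distance of $(\theta_3,\theta_4)$ from its edge. Since $1\mp f(\tau)=(1\mp\tau)^2(2\pm\tau)/2$, we have

$$\|\Omega_v-\bar\Omega\|\lesssim d,\qquad \zeta^{\mathrm T}\operatorname{He}(\Omega_v-\bar\Omega)\zeta=(\bar\Omega-\Omega_v)_{13}\ge d^2/2 .$$

Also $\zeta^{\mathrm T}\operatorname{He}(-\bar\Omega)\zeta\ge1$. Put $\Xi=\bar\Omega-K'(I-\zeta\zeta^{\mathrm T})$. Taking Schur complements with respect to $\zeta^\perp$ shows that, for large $K'$,

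$$
\operatorname{He}(\Omega_v-\Xi)\succeq O\quad(v=\pm e_3,\pm e_4),\qquad \operatorname{He}(-\Xi)\succeq\tfrac12I.\tag{9}
$$

Moreover, $\zeta^{\mathrm T}(\Omega_v-\Xi)=0$ on the edge belonging to $v$.

With $a$ and $B$ from Section 5.2, define the polynomial system

$$\widetilde A=L\Xi L^{-1}-aI,\qquad \widetilde B=B\otimes L,\qquad \widetilde C=L^{-1}.$$

Let $\dot\Theta$ be the convex hull of the eight points $\pm(e_1+e_2)\pm e_i$, $i=3,4$, and the two points $\pm\mu_0(e_1-e_2)$, with small $\mu_0>0$. This set is symmetric and spans $\mathbb R^4$, so $0$ is an interior point. The matrix $\widetilde A$ is Hurwitz by (9), and $\widetilde C$ is nonsingular.

*Proof of Theorem 6(b).* Write the unknown matrix as $LYL^{\mathrm T}$. After congruence by $L^{-1}$, (1) becomes

$$
\partial_vY+\operatorname{He}\big((\Omega_v-\Xi)Y\big)+2aY-x^{-1}\big(Y^2+(BB^{\mathrm T})I\big)\succeq O.\tag{10}
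$$

For $x=1$ and $Y=R^*I$, the left side is $R^*\operatorname{He}(\Omega_v-\Xi)+(\partial_vR^*+Q^*)I$. At the eight points it is positive semidefinite by (9) and Lemma 7. At the other two it is positive definite for small $\mu_0$, because $R^*\ge1$, $Q^*\ge0$, and $R^*$ is Lipschitz. So $x=1$ is feasible, $x=2$ is strictly feasible, and the system is regular.

Conversely, let $(x,Y)$ satisfy (10), and put $\chi=\zeta^{\mathrm T}Y\zeta$. Note that $\zeta^{\mathrm T}Y^2\zeta\ge\chi^2$. On the facet of $\Theta$ belonging to the circuit velocity $v$, we obtain

$$\pm\partial_s\chi+\partial_v\chi+2a\chi-x^{-1}(\chi^2+BB^{\mathrm T})\ge0 .$$

Restriction to the facet is legitimate: the derivatives involved are tangential, so (10) passes from almost every parallel slice to the facet by weak convergence.

Let $R(\theta_1,\theta_2)$ be the mean of $\chi$ over the circuit. The mean of $\partial_v\chi$ is zero, and that of $\chi^2$ is at least $R^2$. Hence $(x,R)$ is feasible for system (a), which shows that the optimal value is $1$. Since $L$ does not depend on $\theta_1,\theta_2$, a piecewise polynomial $LYL^{\mathrm T}$ produces a piecewise polynomial $R$, of degree at most $k$ in each variable, on the induced division of $[-1,1]^2$. Part (a) completes the proof. □

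## 6. A limit of adaptive division

### 6.1. Lower bound on the number of subregions

The singularity in Section 5 lies on a hyperplane, so local refinement might be expected to help there. The next theorem shows that it does not help in general. Put

$$
\gamma=\begin{cases}p/k,&k\le p,\\ (p-1)/(k-1),&k>p.\end{cases}
$$

**Theorem 9.** *Let $p\ge2$ and $0<\eta<1$. There is an instance of $P_{\mathrm d}$ with $p$ parameters that satisfies Assumption 1, has $\mathcal F$ diagonal and affine in $\theta$, and has the following property. For each $k\ge1$ and all small $\varepsilon>0$:*

(a) *every box division with $\operatorname{err}_0(\Delta)\le\varepsilon$ has $|\Delta|\gtrsim\varepsilon^{-(p+\gamma-\eta)}$;*

(b) *every division with $\operatorname{err}_0(\Delta)\le\varepsilon$ has $|\Delta|\gtrsim\varepsilon^{-(p-\eta)}$.*

In (a), the boxes may have any aspect ratios, need not meet face to face, and may be chosen with full knowledge of the solution. For $k\le p$, Theorems 3 and 9 identify the worst-case exponent over box divisions as $p+p/k$, and the uniform division attains it. For the cubics of [7] with $p\ge3$, this exponent is $4p/3$.

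### 6.2. Proof

Let $\alpha=\eta/(4p)$ and $\lambda=2^{-1-\alpha}\in(1/4,1/2)$. Consider the Takagi–Landsberg function

$$w(\tau)=\sum_{j\ge0}\lambda^j\operatorname{dist}(2^j\tau,\mathbb Z).$$

It has Lipschitz constant at most $1/(1-2\lambda)$. For $0\le z\le1$ it satisfies

$$
w(z/2)=\lambda w(z)+z/2,\qquad w(1-z/2)=\lambda w(1-z)+z/2.\tag{11}
$$

It is not a polynomial on $[0,1]$. Otherwise, comparing coefficients in the first identity would make it a nonzero multiple of $\tau$, whereas $w(1)=0$.

On a dyadic interval of length $2^{-j}$, the function $w(\tau)-\lambda^jw(2^j\tau)$ is affine. Every interval $I\subset[0,1]$ contains a dyadic interval of length at least $|I|/4$. Thus, for each fixed degree $d$,

$$
\min_{\deg q\le d}\ \max_{I}|w-q|\gtrsim|I|^{1+\alpha}.\tag{12}
$$

We now encode (11) in differential inequalities. Let $\Theta=[0,1]\times[0,1/(p-1)]^{p-1}$ and $z=\theta_2+\dots+\theta_p\in[0,1]$. Let $\Sigma$ consist of the vectors

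$$[a]=(1,a,\dots,a)\quad(a=\pm1,\pm\tfrac12),\qquad e_1,\qquad e_1+e_i\quad(2\le i\le p).$$

The unknowns are a scalar $x$ and scalar functions $\phi_\sigma$, $\sigma\in\Sigma$. With $K=2/(1-2\lambda)$, the problem is to minimize $x$ subject to

$$
\begin{aligned}
|\partial_i\phi_\sigma-\sigma_i\partial_1\phi_\sigma|&\le x&&(\sigma\in\Sigma,\ 2\le i\le p),\\
|\phi_\sigma-\phi_{e_1}|&\le x+Kz&&(\sigma\in\Sigma),\\
|\phi_{[1/2]}-\lambda\phi_{[1]}-z/2|&\le x+K\theta_1,\\
|\phi_{[-1/2]}-\lambda\phi_{[-1]}-z/2|&\le x+K(1-\theta_1).
\end{aligned}\tag{13}
$$

By (11) and the Lipschitz bound, $\phi_\sigma(\theta)=w(\sigma^{\mathrm T}\theta)$ is feasible with $x=0$ and strictly feasible with $x=1$. So the optimal value is $0$, and Assumption 1 holds.

**Lemma 10.** *Every feasible point of (13) satisfies $|\phi_\sigma(\theta)-w(\sigma^{\mathrm T}\theta)|\le10x$ whenever $0\le\sigma^{\mathrm T}\theta\le1$.*

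*Proof.* Put $f(\tau)=\phi_{e_1}(\tau e_1)$. Integrate the first constraint along the segment from $\theta$ to $(\sigma^{\mathrm T}\theta)e_1$, and apply the second at its endpoint, where $z=0$. This gives $|\phi_\sigma(\theta)-f(\sigma^{\mathrm T}\theta)|\le2x$.

The third constraint at $\theta_1=0$ and the fourth at $\theta_1=1$ now show that $f$ satisfies both identities (11) up to an error of $4x$. Hence $\|f-w\|_\infty\le\lambda\|f-w\|_\infty+4x$ on $[0,1]$, and so $\|f-w\|_\infty\le8x$. □

The next lemma joins local polynomial approximations into a global one.

**Lemma 11.** *Let $r:[0,1]\to(0,1]$ be $1$-Lipschitz. Suppose that, for every $\tau$, a function $f$ is within $r(\tau)$ of a polynomial of degree at most $k$ on $[\tau-r(\tau),\tau+r(\tau)]\cap[0,1]$. Then the uniform distance $\mathcal E$ of $f$ from such polynomials on $[0,1]$ satisfies*

$$\mathcal E\lesssim\int_0^1r^{-k},\qquad\text{and}\qquad \mathcal E\lesssim\Big(\int_0^1r^{-b}\Big)^{(k-1)/(b-1)}\quad\text{for }1<b\le k .$$

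*Proof.* Put $\tau_0=0$, $r_j=r(\tau_j)$ and $\tau_{j+1}=\tau_j+r_j/2$. Stop at the first $J$ with $\tau_J+r_J\ge1$. Let $q_j$ be the polynomial belonging to $\tau_j$.

For $j<J$ we have $r_j/2\le r_{j+1}\le3r_j/2$. So both $q_j$ and $q_{j+1}$ are within $O(r_j)$ of $f$ on $[\tau_j,\tau_{j+1}]$. Lagrange's formula then gives $|q_{j+1}-q_j|\lesssim r_j^{1-k}$ on all of $[0,1]$. Consequently,

$$\mathcal E\le\|f-q_0\|_\infty\lesssim\sum_{j\le J}r_j^{1-k}.$$

We have $r\le3r_j/2$ on $[\tau_j,\tau_{j+1}]$. For $j=J$, the same holds on an interval of length $r_J/2$ in $[0,1]$ adjacent to $\tau_J$. Hence $\sum_jr_j^{1-b}\lesssim\int r^{-b}$ for $1\le b\le k$. Taking $b=k$ gives the first claim. The second follows from $\sum_j r_j^{1-k}\le(\sum_j r_j^{1-b})^{(k-1)/(b-1)}$. □

*Proof of Theorem 9.* Take a feasible point of $P_{\mathrm d,0}(\Delta)$ with $x\le2\varepsilon$. On the cube $U=[0,1/p]^p$, Lemma 10 applies to $\sigma=[1]$, $e_1$ and $e_1+e_i$.

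(b) Let $\theta,\theta'\in U$ lie in one subregion. On the segment joining them, $\phi_\sigma$ is a polynomial of degree at most $kp$. By (12) and Lemma 10,

$$|\sigma^{\mathrm T}(\theta-\theta')|\lesssim\varepsilon^{1/(1+\alpha)}\qquad(\sigma=e_1,\ e_1+e_2,\dots,e_1+e_p).$$

These vectors form a basis. So each subregion covers volume $O(\varepsilon^{p/(1+\alpha)})$ of $U$, which proves (b).

(a) Write $\psi=\phi_{[1]}$, and let $\delta$ be a large constant multiple of $\varepsilon^{1/(1+\alpha)}$. By (12) and Lemma 10, the following holds.

> (∗) On every segment in $U$ of length $\delta$ parallel to $e_1$, the function $\psi$ is at distance at least $\varepsilon$ from all polynomials of degree at most $k$.

Let $\mathcal V$ be the set of all vertices of the boxes, so that $|\mathcal V|\le2^p|\Delta|$. Consider an open axis-parallel cube of side $3\delta$ in $U$, and let $n$ be the number of points of $\mathcal V$ in it. On the concentric cube of side $\delta$, define

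$$r(\theta)=\min\{1,\ \operatorname{dist}_\infty(\theta,\mathcal V)/\delta\}.$$

For $u\le1$, the set $\{r<u\}$ occupies a fraction at most $n(2u)^p$ of the smaller cube. So, for $1\le b<p$, the mean of $r^{-b}$ is $O((1+n)^{b/p})$. By Fubini's theorem, the smaller cube contains a segment $\theta^0+\tau\delta e_1$, $0\le\tau\le1$, that avoids $\mathcal V$ and satisfies

$$
\int_0^1r(\theta^0+\tau\delta e_1)^{-b}\,d\tau\lesssim(1+n)^{b/p}.\tag{14}
$$

Take a point $\theta$ of this segment and a box of $\Delta$ containing it. For some $i$, the $i$th side of the box contains $[\theta_i-\delta r(\theta),\theta_i+\delta r(\theta)]$. Otherwise every side would have an endpoint closer than $\delta r(\theta)$, and these endpoints would form a vertex closer than $\delta r(\theta)$ to $\theta$.

Thus $u\mapsto\psi(\theta+ue_i)$ is a polynomial of degree at most $k$ for $|u|\le\delta r(\theta)$. The first constraint of (13) gives

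$$|\psi(\theta+ue_1)-\psi(\theta+ue_i)|\le2\varepsilon|u| .$$

So Lemma 11 applies to $f(\tau)=\psi(\theta^0+\tau\delta e_1)/(2\varepsilon\delta)$. By (∗), this function has $\mathcal E\ge1/(2\delta)$.

If $k<p$, take $b=k$ and put $\gamma'=p/k$. If $k\ge p$, take $b\in(1,p)$ close to $p$ and put $\gamma'=p(b-1)/(b(k-1))$. In both cases we can arrange $\gamma-\eta/2\le\gamma'\le p$. Lemma 11 and (14) give

$$\delta^{-1}\lesssim(1+n)^{1/\gamma'}.$$

Hence $n\gtrsim\delta^{-\gamma'}$ for small $\varepsilon$. Since $U$ contains $\gtrsim\delta^{-p}$ disjoint such cubes,

$$|\Delta|\gtrsim\delta^{-(p+\gamma')}\gtrsim\varepsilon^{-(p+\gamma')/(1+\alpha)}.$$

Finally, $(p+\gamma')/(1+\alpha)\ge p+\gamma'-2p\alpha\ge p+\gamma-\eta$. □

## 7. Conclusion

For strictly feasible problems with a Lipschitz-bounded minimizing sequence, continuous piecewise polynomials of degree $k$ on Cartesian divisions have worst-case error of exact order $h^{k/(k+1)}$. The same order is sharp within the $L^2$-gain problems of regular systems, where no smoothness has to be assumed. Matrix dilation attains this order, so a stronger positivity certificate cannot improve it. For the general problem with $p\ge2$ and $k\le p$, adaptive division into boxes cannot improve the worst-case exponent of the uniform division either.

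Two gaps remain. The rate sets in Theorem 6 are not products of intervals, and we do not know whether the exponent improves for such sets. Also, the lower bounds of Theorem 9 do not meet the upper bound when $k>p$ or when arbitrary convex subregions are allowed.
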